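# MINIMUM-COST POLYMATROIDAL FLOW AND b-MATCHING IN UNBALANCED NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network with $m$ edges, no parallel edges, and a vertex cover of $k$ ordinary vertices. Each vertex outside the cover may carry polymatroid capacity constraints, given by an evaluation oracle. Let $D=O(km)$ be the sum of the squared degrees of the vertices outside the cover. We give a randomized algorithm that finds an exact minimum-cost flow, for arbitrary finite real costs and capacities, with $O(D+k^{O(1)})$ expected evaluations. The first term is optimal in the worst case: there are networks whose oracle vertices have degree $d$, with $k\le d^2$ and with $d$ and $m$ arbitrarily large, on which every randomized algorithm needs $\Omega(D)=\Omega(dm)$ evaluations. For ordinary minimum-cost flow, and for weighted capacitated $b$-matching in general graphs, we obtain $O(D\log m+k^{O(1)})$ expected arithmetic operations. The exponent of $k$ is a large absolute constant. For sufficiently unbalanced networks, these results confirm two conjectures of Ahuja, Orlin, Stein, and Tarjan.

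**Key words.** network flow, vertex cover, polymatroid, $b$-matching, strongly polynomial algorithm, oracle lower bound

**AMS subject classifications.** 90B10, 90C27, 68Q25, 68W20

## 1. Introduction.

A network is unbalanced when a small set $V_1$ of vertices meets all of its $m$ edges. Ahuja, Orlin, Stein, and Tarjan [1] showed that flow algorithms can exploit such a set. With $k=|V_1|$, they found a maximum flow in $O(km+k^3)$ time, and a minimum-cost flow with a further factor logarithmic in the costs. They ended by conjecturing that a small vertex cover also helps for $b$-matching and for polymatroidal flows.

We confirm both conjectures when $m$ exceeds a fixed power of $k$, with bounds that depend on neither the costs nor the capacities. For polymatroidal flows we also prove a matching lower bound.

In a polymatroidal network [15], [17], a vertex limits the flow on each subset of its edges by a submodular function. We allow such constraints at every vertex outside $V_1$. The vertices of $V_1$ must be ordinary, since otherwise two of them already encode an arbitrary polymatroid intersection problem. Let $d$ be the largest degree outside $V_1$, and let $D\le dm$ be the sum of the squares of these degrees. Table 1.1 lists the results.

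| Problem | Earlier bound, independent of the numbers | This paper |
|---|---|---|
| Minimum-cost polymatroidal flow, evaluations | polynomial of high degree in $m$ [13], [16] | $O(D+k^{O(1)})$; and $\Omega(D)$ on a family with $k\le d^2$ |
| The same, other operations | polynomial of high degree in $m$ [13], [16] | $O(D(d+\log m)+k^{O(1)})$ |
| Minimum-cost flow | $O(m\log n\,(m+n\log n))$ [20] | $O(D\log m+k^{O(1)})$ |
| Weighted capacitated $b$-matching | a minimum-cost flow followed by matching searches [2], [14] | $O(D\log m+k^{O(1)})$ |

TABLE 1.1. *Here $n$ is the number of vertices. The new upper bounds hold in expectation, and the answers are always exact.*

For ordinary flows with integer data, almost-linear time is possible at the price of factors logarithmic in the numbers [6]. For real capacities without costs, Dadush et al. [9] obtain $m^{1+o(1)}k$ time. The uncapacitated transportation problem can be solved in time nearly linear in the large side, multiplied by a polynomial in $k$ [4], [24]. The method of Cslovjecsek et al. [8] for block-structured linear programs is strongly polynomial and nearly linear for fixed $k$, but it carries a factor $2^{O(k^2)}\log^{k+1}n$.

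Without costs, the dual of our problem is the minimization of a sum of submodular functions [3]. Dong et al. [10] solve it to accuracy $\epsilon$ with $O(dm\log(m/\epsilon))$ evaluations. Ene and Nguyen [11] solve it exactly with $O(k^2\log k)$ evaluations of the whole sum. The best lower bound we know of for minimizing one submodular function on $d$ elements is $\Omega(d\log d)$, for deterministic algorithms [5]. We show that in a network with costs, $\Omega(d^2)$ evaluations per function can be necessary.

Our algorithm confines the optimal prices of $V_1$ to a shrinking region, working from large capacities to small ones. There may be far too many capacity scales to spend $k^{O(1)}$ time on each. We therefore *guess* the prices. A good guess lets us pass through many scales at once. A bad guess triggers an expensive step, after which the region either excludes the guess or has lost a dimension. The guesses can be chosen so that this happens only $k^{O(1)}\log m$ times.

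Several ingredients are borrowed. Deducing price constraints from large residual capacities follows Tardos [23] and Orlin [20]. Bounding greedy vectors through a precedence order is familiar from [16]. Our sampling follows Clarkson [7] and Tokuyama and Nakano [24], the use of medians follows Megiddo [19], and counting wrong guesses follows Littlestone [18]. The rounding step for $b$-matching is in the style of Anstee [2]. Layers of rapidly decreasing weight, each unlocked by the preceding ones, appear in the lower bound of [5].

## 2. Preliminaries.

**2.1. Network Definitions.** Let $G$ be a bipartite graph with sides $V_1$ and $V_2$, with $m$ edges and no parallel edges, and let $k=|V_1|\ge2$. We call the vertices of $V_2$ *blocks*. Block $j$ has a nonempty neighbor set $N_j$ of size $d_j$, so $D=\sum_jd_j^2$. It also has a real submodular function $f_j$ on the subsets of $N_j$, with $f_j(\emptyset)=0$. An *evaluation* returns one value of one $f_j$. The *base polytope* of $j$ is

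$$B_j=\{y\in\mathbf R^{N_j}: y(S)\le f_j(S)\text{ for all }S,\ \ y(N_j)=f_j(N_j)\}.$$

Each $v\in V_1$ has a demand $b_v$, and each edge $(j,v)$ has a cost $c_{jv}$. A *flow* is a choice of vectors $y_j\in B_j$ with $\sum_jy_{jv}=b_v$ for all $v$. We seek a flow minimizing $\sum c_{jv}y_{jv}$.

Three kinds of block cover the usual networks. Flow entering a block is counted negatively.

1. An *arc* from $v$ to $u$ of capacity $\kappa$ has bases $t(\chi_u-\chi_v)$, $0\le t\le\kappa$, where $\chi_u$ is a unit vector.
2. An *ordinary vertex* with supply $s$ and edge bounds $\underline y\le y\le\overline y$ has $f(S)=\min\{\overline y(S),\,s-\underline y(N\setminus S)\}$.
3. A vertex as in [17], with polymatroid rank functions $\rho^+$ on its leaving edges $N^+$ and $\rho^-$ on its entering edges $N^-$, has $f(S)=\min\{\rho^+(S\cap N^+),\,\rho^-(N^-\setminus S)\}$. This function is submodular, being the minimum of a nondecreasing and a nonincreasing submodular function.

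Given a directed network and a vertex cover, we turn each arc inside the cover into a block. We remove antiparallel edges by splitting each cover vertex into two copies, joined by free arcs of large capacity. This doubles $k$ and adds $O(k^2)$ to $m$ and $D$.

**2.2. Prices.** We assume $b(V_1)=\sum_jf_j(N_j)$, since otherwise there is no flow. Fix a root $o\in V_1$. *Prices* are vectors $x\in\mathbf R^{V_1}$ with $x_o=0$. Put $q_{jv}(x)=x_v-c_{jv}$ and

$$h_j(x)=\max_{y\in B_j}q_j(x)\cdot y,\qquad F(x)=\sum_jh_j(x)-b\cdot x .$$

An arc from $v$ to $u$ of capacity $\kappa$ and cost $\theta$ contributes $\kappa(x_u-x_v-\theta)^+$ to $F$. By linear programming duality, a flow exists if and only if $F$ has a minimizer. A flow $y$ and prices $x$ are both optimal if and only if every $y_j$ attains $h_j(x)$. Block $j$ is *tied* at $x$ if two entries of $q_j(x)$ are equal.

For distinct $u,v\in N_j$, the *exchange* $(j,u,v)$ raises $y_{ju}$ and lowers $y_{jv}$ equally. Its *offset* is $c_j(u,v)=c_{ju}-c_{jv}$. Its *capacity* at $y_j$ is

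$$\kappa_j(u,v)=\min\{f_j(S)-y_j(S):u\in S,\ v\notin S\}.$$

**2.3. Known Results.** We use the following facts. For the first three, see [12]. In them $f$ is submodular on a set $N$, with $f(\emptyset)=0$.

(K1) Let $\emptyset=S_0\subset\dots\subset S_t=N$ be the upper level sets of a vector $q$. The bases maximizing $q\cdot y$ form the product of the base polytopes of the functions $X\mapsto f(S_{i-1}\cup X)-f(S_{i-1})$ on $S_i\setminus S_{i-1}$. If the entries of $q$ are distinct, this face is one point, the *greedy vector*. If $q\ge0$, the maximum is $\int_0^\infty f(\{q>\theta\})\,d\theta$.

(K2) The cone of feasible directions at a base is generated by the exchanges of positive capacity.

(K3) For any vector $y$, the largest value of $y'(N)$ subject to $y'\le y$ and $y'(S)\le f(S)$ for all $S$ is $\min_S\,(f(S)+y(N\setminus S))$. Every such $y'$ is dominated by a base.

(K4) Our problem, with or without uncapacitated arcs inside $V_1$, is a submodular flow problem. Optimal flows, optimal prices, and exchange capacities can therefore be found with a number of evaluations and operations polynomial in the size of the network [13], [16]. We use this only on small networks.

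(K5) (Goemans; see [21].) If $\mu\in\mathbf R^s$ and $z_1,\dots,z_t\in\{-1,0,1\}^s$ satisfy $0<\mu\cdot z_{i+1}\le\frac12\mu\cdot z_i$ for all $i$, then $t=O(s\log s)$.

**2.4. Two Normalizations.** Let $C=\max|c_{jv}|$. If a flow exists, then some optimal prices have all differences at most $2(k-1)C$. To see this, take shortest-path distances in the graph of exchanges that have positive capacity at an optimal flow.

First, we may assume that a flow exists. Join $o$ to every other vertex of $V_1$, in both directions, by arcs of cost $2kC+1$ and large capacity. A sufficient capacity is found with $O(m)$ evaluations. An optimal flow uses these arcs only if the original problem is infeasible.

Second, we add $\varepsilon2^i$ to the cost of the $i$th edge, where $\varepsilon>0$ is infinitesimal. A flow that is optimal afterwards was optimal before. We carry $\varepsilon$ symbolically. To apply (K4), we solve with the main parts of the costs, restrict to the optimal faces, and solve again with the coefficients of $\varepsilon$. In the analysis, $\varepsilon$ is a sufficiently small real number.

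LEMMA 2.1. *At any prices, fewer than $k$ blocks are tied.*

*Proof.* Otherwise choose a tied pair from each of $k$ blocks. These pairs contain a cycle on $V_1$, and the offsets around it sum to zero. But the coefficient of $\varepsilon$ in this sum is a signed sum of distinct powers of two, which is not zero. □

## 3. Confining the Prices.

**3.1. Regions.** Let $P_0$ be the set of prices whose differences are all at most $2kC+1$, and let $X^*\ne\emptyset$ be the set of optimal prices in $P_0$. We maintain a *region*

$$P=\{x:x_u-x_v\le\gamma_{uv}\text{ for all }u\ne v\},\qquad X^*\subseteq P\subseteq P_0 .$$

After adding constraints we recompute shortest paths, so that $\gamma_{uv}=\max_P(x_u-x_v)$.

A *pseudoflow* consists of bases $y_j\in B_j$ and amounts $z_{uv}\ge0$ sent from $v$ to $u$ on uncapacitated auxiliary arcs of cost $\gamma_{uv}$. Its *excess* at $v$ is

$$e_v=\sum_jy_{jv}+\sum_u(z_{vu}-z_{uv})-b_v,$$

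and its *imbalance* is $\sum_{v\ne o}|e_v|$. It is *compatible* with $x\in P$ if every $y_j$ attains $h_j(x)$, and $z_{uv}>0$ only when $x_u-x_v=\gamma_{uv}$.

A compatible pseudoflow is cheapest among those with the same excesses. The excess vectors of the pseudoflows compatible with $x$ are exactly the subgradients at $x$ of the restriction of $F$ to $P$.

LEMMA 3.1. *Suppose $(y,z)$ is compatible with some point of $P$ and has imbalance at most $\Delta$. Then some pseudoflow within $\ell_1$ distance $2k\Delta$ of $(y,z)$ is compatible with every point of $X^*$.*

*Proof.* Let $e$ be the excess vector. Consider the numbers $t\in[0,1]$ for which some cheapest pseudoflow with excess $(1-t)e$ lies within distance $2kt\Delta$ of $(y,z)$. They form a closed set containing $0$. Suppose its maximum $t$ is less than $1$, and take the corresponding pseudoflow.

By (K2), its feasible directions are generated by exchanges and by changes on single auxiliary arcs. Each generator has norm at most 2 and moves a unit of excess between two vertices of $V_1$. The generators thus form a strongly connected digraph on $V_1$, which by optimality has no negative cycle.

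A cheapest direction that changes the excess by $-e$ can be taken to be a sum of simple paths carrying $\|e\|_1/2\le\Delta$ units in all. It has norm at most $2k\Delta$. A short step along it remains feasible and cheapest, contradicting the choice of $t$.

Hence $t=1$. A cheapest pseudoflow of zero excess is compatible with every minimizer of $F$ on $P$. □

COROLLARY 3.2. *Under the hypotheses of Lemma 3.1, the following hold for all $x\in X^*$.*

(a) *If the exchanges $(j,u,v)$ with offset at most $\theta$ have total capacity greater than $2k\Delta$, then $x_u-x_v\le\theta$.*

(b) *If $z_{uv}>2k\Delta$, then $x_u-x_v=\gamma_{uv}$.*

*Proof.* The capacity $\kappa_j(u,v)$ changes by at most the $\ell_1$ change in $y_j$. So in (a), one of these exchanges has positive capacity in the pseudoflow given by Lemma 3.1. Compatibility then forces $x_u-x_v\le c_j(u,v)\le\theta$. In (b), the auxiliary arc still carries flow. □

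**3.2. Live Exchanges.** The exchange $(j,u,v)$ is *live* if $c_j(u,v)<\gamma_{uv}$, that is, if $q_{ju}>q_{jv}$ somewhere in $P$. Otherwise it is *dead*, and it stays dead as $P$ shrinks. For a base $y_j$, let $\Lambda_j$ be the total capacity of the live exchanges of $j$.

LEMMA 3.3. (a) *If $(j,u,v)$ is live for all $u\in S$ and $v\in N_j\setminus S$, then $f_j(S)-y_j(S)\le\Lambda_j$.*

(b) *For every $x\in P$, some base within $\ell_1$ distance $3k\Lambda_j$ of $y_j$ attains $h_j(x)$.*

*Proof.* The slack $s=f_j-y_j$ is nonnegative and submodular, so it is subadditive under both union and intersection. It vanishes on $\emptyset$ and $N_j$. For any other $S$, let $S_{uv}$ attain $\kappa_j(u,v)$. Then $S=\bigcup_{u\in S}\bigcap_{v\notin S}S_{uv}$, which gives (a).

For (b), part (a) applies to each level set $S_i$ of $q_j(x)$. Let $g$ be the function on $A=S_i\setminus S_{i-1}$ given in (K1). Then $g(X)-y_j(X)=s(S_{i-1}\cup X)-s(S_{i-1})$. This is at least $-\Lambda_j$ for every $X$, and at most $\Lambda_j$ for $X=A$. By (K3), we reach a base of $g$ by lowering $y_j$ on $A$ by at most $\Lambda_j$ in total and then raising it by at most $2\Lambda_j$. There are at most $k$ sets $A$. □

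**3.3. Widths.** A block is *special* if two opposite exchanges in it are both dead. A special block is tied throughout $P$, so there are fewer than $k$ of them.

In any other block, say that $v$ *precedes* $u$ if $(j,u,v)$ is dead. This is a partial order. For an edge $(j,v)$, let $I$ be the set of predecessors of $v$, and let $J\supseteq I$ be the set of elements other than $v$ that $v$ does not precede. To *refresh* the edge is to compute and store

$$\ell_{jv}=f_j(J+v)-f_j(J),\qquad w_{jv}=f_j(I+v)-f_j(I)-\ell_{jv}.$$

This takes four evaluations. We call the stored number $w_{jv}$ the *width* of the edge, and put $w_j=\sum_vw_{jv}$. When a block becomes special, its widths are set to zero for good.

LEMMA 3.4. (a) *If $j$ is not tied at $x\in P$, its greedy vector satisfies $\ell_{jv}\le y_{jv}\le\ell_{jv}+w_{jv}$. At this vector, every live exchange of $j$ has capacity at most $w_j$.*

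(b) *Just after a refresh, $w_{jv}\le2\Lambda_j$, whichever base defines $\Lambda_j$.*

(c) *Widths never increase, and there are at most $D$ strict decreases in all.*

*Proof.* The set of elements ahead of $v$ in the order of $q_j(x)$ lies between the sets $I$ and $J$ of the last refresh. Submodularity gives the first claim of (a).

If $(j,u,v)$ is live, take $x'\in P$ with $q_{ju}>q_{jv}$, and move it slightly toward $x$ so that $j$ is not tied. The greedy vector $y'$ at $x'$ has zero slack on a set containing $u$ but not $v$. Hence $\kappa_j(u,v)\le\|y'-y_j\|_1\le w_j$.

For (b), write $w_{jv}=s(I+v)-s(I)-s(J+v)+s(J)$ in terms of the slack. Both $I+v$ and $J$ are closed under predecessors, so Lemma 3.3(a) applies to them.

For (c), the set $I$ only grows and $J$ only shrinks. A width can decrease only after one of these at most $d_j-1$ changes, or when the block becomes special. □

## 4. Guessing the Prices.

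The algorithm works in phases. Each phase starts by guessing a point of $P$ and then adds constraints of the two forms in Corollary 3.2. In form (a), the bound $\theta$ will always be the offset of some exchange $(j,u,v)$. A phase is a *mistake* if at its end the guess is outside $P$ or the dimension of $P$ has fallen. In this section we choose the guesses so that there are few mistakes.

We group the phases into *epochs*. At the start of an epoch, call a pair $(u,v)$ *open* if some offset $c_j(u,v)$ lies strictly between $-\gamma_{vu}$ and $\gamma_{uv}$.

- For an open pair, fix a median $\mu_{uv}=-\mu_{vu}$ of these offsets. Let $r_{uv}=\gamma_{uv}-\mu_{uv}$, which falls as $P$ shrinks.
- For any other pair, fix $\mu_{uv}$ at the initial value of $\gamma_{uv}$, and let $r_{uv}=0$.

The epoch ends after the first phase in which the dimension falls or some open pair reaches $r_{uv}\le0$. In the latter case, the number of offsets strictly inside the range of that pair has at least halved. So there are $O(k^2\log m)$ epochs.

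A new constraint on a pair that is not open is either redundant or lowers the dimension. Therefore, while an epoch lasts,

$$P=\{x:x_u-x_v\le\mu_{uv}+r_{uv}\text{ for all }u\ne v\}.\tag{4.1}$$

For a simple directed cycle $Z$ on $V_1$, let $\alpha(Z)=-\sum_Z\mu$. We keep a set $A$ of positive numbers, empty at the start of the epoch. The *grid* consists of $0$ and the numbers $i\alpha/(2k^2)$ with $\alpha\in A$ and $1\le i\le4k^2$. Figure 4.1 gives the guessing rule. By (4.1), its output lies in $P$.

```
procedure guess
begin
    loop
        let r̃(u,v) be r(u,v) rounded down to the grid;
        if the lengths μ + r̃ have a negative simple cycle Z
        then add α(Z) to A
        else return prices x with x(u) − x(v) ≤ μ(u,v) + r̃(u,v) for all u, v
end
```
FIG. 4.1. *The procedure* guess

LEMMA 4.1. *During an epoch, $|A|=O(k^2\log k)$.*

*Proof.* For any arc $(u,v)$ of a cycle $Z$, the triangle inequality gives

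$$\sum_Z(\mu+r)\ge\sum_Z\gamma\ge\gamma_{uv}+\gamma_{vu}\ge r_{uv}.$$

The left side is nonnegative, so $\sum_Zr\ge\alpha(Z)$, and some arc has $r_{uv}\ge\alpha(Z)/k$. Hence

$$\sum_Z(\mu+r)\ge\alpha(Z)/k.\tag{4.2}$$

Suppose the procedure finds $Z$. Then $\alpha(Z)>\sum_Z\tilde r\ge0$. We claim that no $\alpha$ already in $A$ has $\alpha/2\le\alpha(Z)\le2\alpha$.

Suppose one does. If some arc of $Z$ has $r\ge2\alpha$, then it has $\tilde r\ge2\alpha\ge\alpha(Z)$, a contradiction. Otherwise rounding takes less than $\alpha/(2k^2)$ from each arc, and so less than $\alpha(Z)/k$ from the cycle. By (4.2) the cycle is not negative, again a contradiction.

Thus the members of $A$ differ pairwise by factors greater than two. Now apply (K5) to $\mu$. □

LEMMA 4.2. *There are $O(k^8\log k\log m)$ mistakes.*

*Proof.* Consider a mistake that does not end its epoch. By (4.1), some $r_{uv}$ has fallen below the grid value $\tilde r_{uv}$ used for the guess. This happens at most once for each pair and grid value. By Lemma 4.1 the grid has $O(k^4\log k)$ values, so an epoch has $O(k^6\log k)$ mistakes. □

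## 5. The Polymatroidal Flow Algorithm.

Let $p\ge5$ and $a>p$ be absolute integer constants, chosen in the proof of Theorem 5.4. Let $\beta$ be the least integer with $\beta\ge(2k)^{10}$, $\beta^a\ge2m$, and $\beta\ge\beta_0$, where $\beta_0$ is a large constant depending on $a$. Put

$$L=\beta^p,\qquad M=\beta^a,\qquad\delta=\beta^{-2}.$$

Then $2m\le M=O(m+k^{10a})$ and $\log m=O(\log\beta)$. In particular, there are $O(\beta)$ mistakes.

The algorithm appears in Figure 5.1. One iteration of its loop is a phase. We shall show that a phase with threshold $\omega$ leaves every width below $\omega/M$.

```
algorithm unbalanced flow
begin
    P = P0;  refresh every edge;
    while at least L edges have positive width do
    begin
        ω = the L-th largest width;
        T = the set of edges of width at least ω/M^5;
        x0 = guess;
        if test(x0) ≤ ω/M^2 then do an easy phase else do a hard phase
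    end;
    finish
end
```
FIG. 5.1. *Algorithm* unbalanced flow

**5.1. Testing Prices.** Put $\tau=\omega/M^4$. The edges outside $T$ have total width at most $\tau/2$.

The procedure *test*$(x)$ looks for a pseudoflow of small imbalance compatible with $x$. A block not tied at $x$ must use its greedy vector. We compute the coordinates of these vectors on $T$, and estimate the others by $\ell_{jv}$.

Using (K4), we then choose bases in the maximizing faces of the tied blocks, and flows on the tight auxiliary arcs, so as to minimize the estimated imbalance. This is a flow problem with fewer than $k$ blocks, in which imbalance is sent to or from $o$ at unit cost. The procedure returns the minimum $\tilde\Delta$. By Lemma 3.4(a):

(5.1) *The chosen pseudoflow has imbalance at most $\tilde\Delta+\tau$. Every pseudoflow compatible with $x$ has imbalance at least $\tilde\Delta-\tau$.*

The chosen pseudoflow is known only implicitly. For any one block, we can compute its base and all its exchange capacities in $k^{O(1)}$ time.

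**5.2. Easy Phases.** In an easy phase, the pseudoflow from *test*$(x^0)$ has imbalance at most $\Delta=2\omega/M^2$. Call an exchange *large* if its capacity at this pseudoflow exceeds $2k\Delta$. Let $H\subseteq T$ be the set of edges of width at least $\omega/M$. We repeat the following steps until $H$ is empty.

1. Draw $2k^2$ edges of $H$ uniformly and independently.
2. For each large exchange $(j,u,v)$ in their blocks, add the constraint $x_u-x_v\le c_j(u,v)$ to $P$.
3. Refresh the edges of $H$, and remove those whose width is below $\omega/M$.

The constraints are valid by Corollary 3.2(a).

LEMMA 5.1. *An easy phase takes $O(\log m)$ repetitions and $O(|T|)$ refreshes in expectation.*

*Proof.* Fix a pair $(u,v)$. Label each edge of $H$ with the offset of the exchange $(j,u,v)$ of its block, if that exchange exists and is large, and with $\infty$ otherwise. A uniformly random edge has a label strictly below those of all the drawn edges with probability at most $1/(2k^2+1)$.

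Summing over the pairs, we find that with probability at least $1/2$ all large exchanges in its block are dead after Step 2. Lemma 3.4(b) then gives the edge a width of at most $4k^3\Delta<\omega/M$. So each repetition at least halves the expected size of $H$. □

**5.3. Hard Phases.** In a hard phase, let $K$ be the set of blocks containing the $L$ widest edges. The phase has $4a+1$ *rounds*, with parameters

$$W=M\omega,\ M\omega/\beta,\ \dots,\ \omega/M^3 .$$

At the start of a round, the blocks outside $K$ will have total width at most $W$. This is clear for the first round. In every round $\tau\le\delta W$. Put $\Delta=3k\delta W$.

We estimate a sum $\sum_{j\in U}t_j$ over a set $U$ of blocks outside $K$ as follows. Let $W'=\sum_Uw_j\le W$. Draw $\beta^5$ blocks independently with probabilities $w_j/W'$, and average the numbers $W't_j/w_j$. If $W'=0$, the estimate is zero. When $0\le t_j\le w_j$, Hoeffding's inequality bounds the error by $\delta W$, except with probability $2e^{-2\beta}$.

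A round has four steps.

1. Let $U$ consist of the nonspecial blocks outside $K$. For $j\in U$, write $h_j(x)=\ell_j\cdot q_j(x)+t_j(x)$. Obtain $\tilde F$ from $F$ by replacing $\sum_Ut_j(x)$ with its estimate from one sample. Find a minimizer $x$ of $\tilde F$ on $P$.
2. Run *test*$(x)$, obtaining a pseudoflow $(y,z)$.
3. For every pair $(u,v)$ and every $\theta$, estimate the total capacity at $y$ of the live exchanges $(j,u,v)$ with offset at most $\theta$. Treat the blocks in $K$ and those tied at $x$ exactly, and use one fresh sample for the rest. If the estimate for a pair ever exceeds $2k\Delta+\delta W$, add $x_u-x_v\le\theta$ for the least such $\theta$.
4. Add the equations given by Corollary 3.2(b), and refresh all edges of $T$.

Up to a constant, $\tilde F$ is the price function of a network with $O(L)$ blocks. These are the blocks of $K$, the special blocks, and scaled copies of the sampled blocks. The linear terms go into the demands, with $b_o$ chosen to balance the supplies. Thus (K4) carries out Step 1.

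LEMMA 5.2. *Except with probability $e^{-\beta}$, a round has the following properties. The pseudoflow $(y,z)$ has imbalance at most $\Delta$, and all new constraints hold on $X^*$. After the round, $\sum_j\Lambda_j\le7k^4\delta W$ at $y$, and the total width is at most $W/\beta$.*

*Proof.* The points at which no block of $U$ is tied are dense in $P$. They fall into at most $(2m+1)^{k^2}$ cells, according to the position of each price difference among the offsets. On a cell, $t_j$ is affine with gradient $y_j-\ell_j$, where $y_j$ is the greedy vector. The coordinates of this gradient lie in $[0,w_j]$ by Lemma 3.4(a). The same lemma puts each term sampled in Step 3 in $[0,w_j]$.

Take a union bound over all cells and coordinates, and over the at most $k^2(m+1)$ sums of Step 3. Since $k^2\log m=o(\beta)$, every error is at most $\delta W$, except with probability $e^{-\beta}$. Assume that this is so.

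The continuous function $F-\tilde F$ is then $k\delta W$-Lipschitz on $P$ in the maximum norm. Hence $x$ minimizes $F(x')+k\delta W\|x'-x\|_\infty$ over $x'\in P$. It follows that the restriction of $F$ to $P$ has a subgradient at $x$ of $\ell_1$ norm at most $k\delta W$. By (5.1), the imbalance of $(y,z)$ is at most $k\delta W+2\tau\le\Delta$. Corollary 3.2 now justifies all the new constraints.

For each pair, the exchanges that remain live have total capacity at most $2k\Delta+2\delta W\le7k^2\delta W$. This gives the bound on $\sum_j\Lambda_j$. By Lemma 3.4(b), the total width is at most

$$2k\sum_j\Lambda_j+\tau\le15k^5\delta W\le W/\beta.\qquad\square$$

Call a round *successful* if it has the properties in Lemma 5.2. If all its rounds succeed, a hard phase leaves every width below $\omega/M$. The next lemma shows that hard phases are rare.

LEMMA 5.3. *A hard phase whose rounds all succeed is a mistake.*

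*Proof.* Suppose that the final region contains $x^0$ and has the same affine hull as the initial one. Let $(y,z)$ be the pseudoflow of the last round, in which $W=\omega/M^3$.

An auxiliary arc with $z_{uv}>2k\Delta$ is tight throughout the final region. It is therefore tight throughout the initial region, with the same cost. Remove the flow from all other auxiliary arcs. By Lemma 3.3(b), move each $y_j$ to a base attaining $h_j(x^0)$.

The result is compatible with $x^0$ for the initial region. Its imbalance is at most

$$\Delta+4k^3\Delta+3k\sum_j\Lambda_j\le36k^5\delta W<\omega/M^3 .$$

But the phase was hard. By (5.1), every such pseudoflow has imbalance greater than $\omega/M^2-\tau>\omega/M^3$. □

**5.4. Termination and Total Cost.** When the loop stops, fewer than $L$ blocks have positive width. Every other nonspecial block has $h_j(x)=\ell_j\cdot q_j(x)$ throughout $P$. The procedure *finish* uses (K4) to minimize $F$ on $P$ exactly, obtaining optimal prices $x$.

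It then computes the greedy vectors of all blocks not tied at $x$, with $O(m)$ evaluations. Finally it meets the remaining demands with bases from the maximizing faces of the tied blocks. This is possible by Section 2.2. Any flow obtained in this way is certified optimal by $x$.

THEOREM 5.4. *For the networks of Section 2.1 with arbitrary real data, a randomized algorithm finds an optimal flow and optimal prices, or reports that no flow exists. It is always correct. In expectation it uses $O(D+k^{O(1)})$ evaluations and $O(D(d+\log m)+k^{O(1)})$ other operations.*

*Proof.* We first count the work done before any round fails.

Each phase reduces at least $L$ widths, so there are at most $D/L$ phases by Lemma 3.4(c). The threshold $\omega$ falls by a factor of at least $M$ per phase. An edge in $T$ therefore has its width reduced within five phases, unless the loop stops first. Hence $\sum|T|=O(D)$, where the sum is over all phases. A phase makes $O(|T|)$ expected refreshes and computations of greedy coordinates. Each takes $O(1)$ evaluations and $O(d+\log m)$ other operations.

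We sort the offsets of each pair at the start, in $O(D\log m)$ time. Binary search in these lists finds medians and tied blocks. Pointers into them find newly dead exchanges at constant cost per exchange. Balanced trees store the widths and support the sampling. We also maintain the sums $\sum_j\ell_{jv}$.

The remaining expected work of a phase, apart from hard rounds, is $k^{O(1)}\log^2m$. Choose $p$ so that this is $O(L)$. Over all phases it is then $O(D)$.

The remaining work of a hard round, and the small computations of *finish*, involve $O(L)$ blocks. Their cost is a power of $\beta$ whose exponent does not depend on $a$. Choose $a$ so that this cost is $O(\beta^{a-1})$. By Lemmas 4.2 and 5.3 there are $O(\beta)$ hard rounds, costing $O(M)$ in all.

The probability that some round fails is $O(\beta e^{-\beta})$, which is below $1/10$. We restart if the region becomes empty, if *finish* finds no flow, or if either count exceeds ten times its expected bound. Each run ends with a certified answer with probability at least $1/2$. □

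## 6. Ordinary Flows and b-Matching.

In this section the input is an explicit graph without parallel edges, together with a vertex cover $V_1$ of size $k$. As before, $D=O(km)$ is the sum of the squared degrees outside the cover.

THEOREM 6.1. *A minimum-cost flow with real costs, real supplies, and finite real capacities can be found in $O(D\log m+k^{O(1)})$ expected operations. It is integral if the capacities and supplies are.*

*Proof.* Every block is an ordinary vertex. We must remove the term $d$ from the cost of a refresh and of a greedy coordinate.

For refreshes, we store with each edge the sums of $\underline y$ and $\overline y$ over its current sets $I$ and $J$. The death of an exchange changes $O(1)$ such sums, and the four evaluations then take constant time.

A greedy vector starts from $\underline y$ and raises coordinates to $\overline y$, in price order, until the supply is used up. Its restriction to the edges of $T$ is obtained by the same filling, given their total flow. In *test* we estimate that total by putting $\ell_{jv}$ on the block's other edges, truncate it to the feasible range, and then sort and fill the edges of $T$ alone.

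The filling is monotone in the total, so the added error is at most the total width outside $T$. The whole error is at most $\tau$, and (5.1) still holds. If we also maintain $\sum_v\ell_{jv}$ for each block, the cost is $O(\log m)$ per edge of $T$.

With integer data, the greedy vectors are integral, and the last step of *finish* is an ordinary flow problem with integer data. □

In the *weighted capacitated $b$-matching problem*, we are given an undirected graph with real edge costs, integer capacities, and integer demands $b_v$. We seek a cheapest assignment of nonnegative integers to the edges, within the capacities, that gives each vertex $v$ degree exactly $b_v$.

Upper bounds on the degrees reduce to this form. Add a triangle of new vertices, each with demand $\sum_vb_v$, and join one of them to every old vertex. The new edges have cost zero and large capacity, and the new vertices join the cover.

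THEOREM 6.2. *The weighted capacitated $b$-matching problem can be solved in $O(D\log m+k^{O(1)})$ expected operations.*

*Proof.* Apply Theorem 6.1 to the bipartite double cover, and average the two copies of each edge. This gives a half-integral optimum of the linear relaxation, or shows that there is no solution.

The fractional edges form a subgraph with even degrees. In each of its components, round alternately up and down along an Euler tour that starts in $V_1$. The resulting integral vector $y^0$ has the right degrees, except that vertices of $V_1$ may be off by one. It satisfies the same complementary slackness conditions on the edges as the fractional optimum. Hence no feasible change of $y^0$ that preserves degrees lowers its cost.

Let $y^*$ be an optimal $b$-matching closest to $y^0$ in the $\ell_1$ norm. View $y^*-y^0$ as a multigraph with positive and negative edges. It contains no alternating closed trail of even length, since subtracting one from $y^*$ would give a closer solution of no greater cost. So it splits into at most $k/2$ alternating trails, none of which visits a vertex three times. Every edge meets $V_1$, so each trail has at most $4k$ edges. Thus $\|y^*-y^0\|_1\le2k^2$.

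At the vertices outside $V_1$, the difference therefore consists of at most $k^2$ unit exchanges. For each pair $(u,v)$, consider the vertices $j$ at which a unit exchange $(j,u,v)$ is feasible at $y^0$. Mark the $k^2$ of them with least offset, or all of them if there are fewer. This takes $O(D\log m)$ time.

An exchange at an unmarked vertex can be moved to a vertex that is marked for the same pair and has no exchange yet. The move preserves degrees and capacities and does not raise the cost. So some optimal solution agrees with $y^0$ at all unmarked vertices outside $V_1$.

Fix the edges at those vertices. The remaining graph has $O(k^4)$ vertices, and we solve it by a strongly polynomial algorithm for capacitated $b$-matching [2], [22]. If it has no solution, neither does the original problem. □

## 7. A Lower Bound.

We now show that the term $D$ in Theorem 5.4 is necessary. The hard networks have $n$ stages; in this section $n$ denotes that number. Each stage hides a small dip in one of the functions. The location of the dip determines one bit of the optimal prices, and a query can reveal the next dip only if it spells out all the earlier bits.

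**7.1. The Network.** Fix integers $n,\rho\ge1$, and put $R_i=2^{n+1-i}$ for $0\le i\le n$. The set $V_1$ consists of

- the root $o$;
- *selectors* $s_{i,c}$, for $1\le i\le n$ and $c\in\{0,1\}$;
- $4n$ *chains*, $2n$ of color 0 and $2n$ of color 1, where chain $a$ has color $c(a)$ and vertices $p_{a,1},\dots,p_{a,n+1}$.

Each chain has $\rho$ *oracle blocks*, joined by edges of cost zero to that chain and to all the selectors. Thus $d=3n+1$ and $k=4n^2+6n+1\le d^2$.

The hidden data are chosen for $i=1,\dots,n$ in turn. Choose a uniform bit $\sigma_i$. Then choose uniformly a chain $a_i$ of color $\sigma_i$ that has not been chosen before, one of its oracle blocks $j_i$, and a position $l_i\in\{1,\dots,n\}$. Given the past and $\sigma_i$, there are at least $\rho n^2$ equally likely pairs $(j_i,l_i)$.

Consider an oracle block $j$ of chain $a$. Let $Z_i$ consist of this chain and the selectors of the stages before $i$. We say that $(j,S)$ *hits stage $i$* if $j=j_i$ and

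$$S\cap Z_i=\{s_{1,\sigma_1},\dots,s_{i-1,\sigma_{i-1}}\}\cup\{p_{a,1},\dots,p_{a,l_i}\}.$$

If $S\cap Z_i$ contains $s$ selectors and $t$ chain vertices, define

$$\phi_i(S)=\big|\{(l,l'):l<l',\ p_{a,l}\notin S,\ p_{a,l'}\in S\}\big|+(i-1-s)\,t-\binom s2 .$$

Let $g_{j,i}(S)=4\phi_i(S)-4$ if $(j,S)$ hits stage $i$, and $g_{j,i}(S)=4\phi_i(S)$ otherwise.

The function $g_{j,i}$ depends only on $S\cap Z_i$. Every mixed second difference of $\phi_i$ within $Z_i$ equals $-1$, and at most one of the four sets in such a difference is a hit. So $g_{j,i}$ is submodular. For a small $\eta>0$, we put $f_j=\sum_{i=1}^n\eta^ig_{j,i}$.

We describe the rest of the network by its contribution to $F$. Write $\lambda_a=x(p_{a,1})$. Let $X_0$ be the set of prices satisfying

$$R_0\ge x(p_{a,1})\ge\dots\ge x(p_{a,n+1})\ge0,\qquad0\le x(s_{i,c})\le R_i .$$

Let $G_0$ be the sum of the violations of these inequalities. For $1\le i\le n$, let

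$$\begin{aligned}G_i={}&\sum_a\Big[(\lambda_a-R_i)^++2\big(\lambda_a-x(s_{i,c(a)})-R_i\big)^+\Big]\\&+\sum_{c=0}^1\Big[(2i-1)\,x(s_{i,c})+2\sum_{h<i}\big(x(s_{h,1-c})-x(s_{i,c})-R_i\big)^+\Big].\end{aligned}$$

Finally, let $G_{n+1}=\sum_i(x(s_{i,1})-1)^+$.

We add $\sum_{i=0}^{n+1}\eta^iG_i$ to $F$. By Section 2.2, this amounts to $O(n^2)$ explicit arcs and some demands. We choose $b_o$ to balance the supplies. It does not depend on the hidden data, because $(j,N_j)$ is never a hit. The network has $m=\Theta(\rho n^2)$ and $D=\Theta(\rho n^3)=\Theta(dm)$.

**7.2. The Optimal Flows.** We have $F=\sum_{i=0}^{n+1}\eta^iF_i$. Here $F_i$ is $G_i$ plus, for $1\le i\le n$, the contributions of the functions $g_{j,i}$.

Let $X_i$ be the set of prices in $X_0$ with the following properties.

- For each $h\le i$, we have $x(s_{h,\sigma_h})=R_h$ and $x(s_{h,1-\sigma_h})=0$.
- For each $h\le i$, the first $l_h$ vertices of chain $a_h$ have price $R_{h-1}$, and its other vertices have price $0$.
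- Every other chain has $\lambda_a\le R_i$. We call these chains *free*.

LEMMA 7.1. *For $1\le i\le n$, the set of minimizers of $F_i$ on $X_{i-1}$ is $X_i$.*

*Proof.* We evaluate the oracle blocks on $X_{i-1}$ by the integral in (K1). If a block's chain is not free, all prices in $Z_i$ are fixed.

Suppose its chain is free. A level set $\{x>\theta\}$ with $0<\theta<R_{i-1}$ meets $Z_i$ in the selectors $s_{h,\sigma_h}$, $h<i$, and a prefix of the chain. On it, $\phi_i=-\binom{i-1}2$. Higher level sets miss the chain. So the terms $\phi_i$ contribute a constant, and the hit contributes $-4\xi$, where $\xi=x(p_{a_i,l_i})-x(p_{a_i,l_i+1})$.

Now fix $c$ and $h<i$. If $\sigma_h=c$, then chain $a_h$ has color $c$ and $\lambda_{a_h}\ge2R_i$, while $x(s_{h,1-c})=0$. If $\sigma_h\ne c$, then chain $a_h$ has the other color, while $x(s_{h,1-c})\ge2R_i$. In both cases, stage $h$ contributes slope exactly $-2$ in the variable $x(s_{i,c})$. Therefore, up to a constant, $F_i$ equals

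$$-4\xi+x(s_{i,0})+x(s_{i,1})+\sum_{a\text{ free}}\Big[(\lambda_a-R_i)^++2\big(\lambda_a-x(s_{i,c(a)})-R_i\big)^+\Big]$$

on $X_{i-1}$.

We have $\xi\le\lambda_{a_i}\le2R_i$, and each bracket has slope at most 3 in $\lambda_a$. So every minimizer has $\xi=\lambda_{a_i}=2R_i$, which fixes chain $a_i$. Its bracket then has slope $-2$ in $x(s_{i,\sigma_i})$, which forces that price to $R_i$. The remaining terms are nonnegative. They vanish exactly when the other selector has price $0$ and the other free chains have $\lambda_a\le R_i$. □

LEMMA 7.2. *If $\eta$ is small enough, then for every choice of the hidden data a flow exists, and every optimal flow determines $\sigma_1,\dots,\sigma_n$.*

*Proof.* The minimizers of $F_0$ form $X_0$. A convex piecewise-linear function on a polyhedron exceeds its minimum by at least a positive constant times the distance to its set of minimizers. Each $F_i$ is also Lipschitz. Hence, for small $\eta$, the function $F$ has a minimizer, and its minimizers lie successively in $X_0,X_1,\dots,X_n$. One value of $\eta$ serves all of the finitely many choices of hidden data.

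By complementary slackness, the $i$th arc of $G_{n+1}$ is saturated in every optimal flow if $\sigma_i=1$, and is empty if $\sigma_i=0$. □

**7.3. Counting Evaluations.**

THEOREM 7.3. *For all $n,\rho\ge1$, there is a distribution on feasible networks with $d=3n+1$, $k\le d^2$, $m=\Theta(\rho n^2)$, and $D=\Theta(\rho n^3)$, on which any algorithm making at most $\rho n^3/10$ evaluations finds an optimal flow with probability at most $0.92^n$. Hence, for $n\ge10$, a randomized algorithm that is correct with probability at least $2/3$ needs $\Omega(D)$ expected evaluations on some such network.*

*Proof.* It suffices to treat a deterministic algorithm that makes at most $Q$ queries and outputs a guess for $\sigma$. The networks differ only in their hits. The answer to a query is therefore determined by the query and the set of stages that it hits.

Call a query a *record* if it hits a higher stage than any earlier query did. Its *level* is the highest stage that it hits. Fix a set of $t$ levels and a set of $t$ query times. Let $E$ be the event that the records have exactly these levels and times and that the output is correct. We claim that

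$$\Pr(E)\le2^{-n}(\rho n^2)^{-t}.\tag{7.1}$$

Expose the hidden data stage by stage. Before stage $i$, let $i_0$ be the largest prescribed level below $i$, or $0$ if there is none. On $E$, all queries before the next prescribed record hit only stages up to $i_0$, and these stages have been exposed. We can therefore simulate the algorithm up to that record, or to its output if no record remains.

For $E$ to hold, $\sigma_i$ must equal the value spelled out by that query or output. This has conditional probability at most $1/2$. If $i$ is itself a prescribed level, the query also dictates $(j_i,l_i)$, and the conditional probability is at most $1/(2\rho n^2)$. Multiplying over the stages gives (7.1).

Put $\nu=Q/(\rho n^2)$. Since $\nu^t/t!\le2^{-t}e^{2\nu}$, the probability of a correct output is at most

$$2^{-n}\sum_{t=0}^n\binom nt\frac{\nu^t}{t!}\le\Big(\frac34\Big)^ne^{2\nu}.$$

For $\nu\le n/10$, this is at most $0.92^n$. When $n\ge10$ it is below $0.44$, so an algorithm that is correct with probability $2/3$ exceeds $\rho n^3/10$ evaluations with probability more than $1/5$. □

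## 8. Summary and Conclusions.

We have shown that minimum-cost polymatroidal flow with real data takes $O(D)$ expected evaluations, apart from an additive polynomial in the size of a vertex cover of ordinary vertices. On the networks of Section 7 with $\rho$ large, the additive term is negligible, and the upper and lower bounds agree to within a constant factor. Ordinary minimum-cost flow and weighted capacitated $b$-matching take $O(km\log m+k^{O(1)})$ expected operations. When the degrees outside the cover are bounded, this becomes $O(m\log m+k^{O(1)})$.

The results have three limits. First, the exponent of $k$ is large, and we have not tried to reduce it. Second, the lower bound uses degrees of order $\sqrt k$, so it does not settle the case of larger degrees. Third, it relies on oracles and on costs and capacities with exponential ranges. It gives no quadratic bound for minimizing a single submodular function, and it does not rule out replacing $D$ by $m$ in Theorems 6.1 and 6.2.
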